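\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\Merge}{\operatorname{Merge}}

\title{Universality and Scaling in Quantum Distribution Testing with Small Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study composite hypothesis testing for a fixed number of distributions on $n$ symbols, given purified quantum query access. Suppose that the hypotheses have constant tolerance and constant separation in a label-invariant histogram distance. We prove that \emph{every} such problem has query complexity
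\[
\Theta\bigl(\sqrt{n\log(1/\delta)}+\log(1/\delta)\bigr)
\]
for all large $n$ and all error probabilities $\delta\le1/3$. The proof relates one instance with error $\delta$, in both directions, to $\log(1/\delta)$ constant error instances on $n/\log(1/\delta)$ symbols. We obtain the following consequences.
\begin{itemize}
\item The bound above is the complexity of tolerant uniformity and closeness testing with fixed thresholds in $(0,1)$. It is also the complexity of estimating any uniformly continuous functional of the histogram to any fixed nontrivial accuracy.
\item For Shannon entropy and H\"older continuous $f$-divergences, the same scaling law holds at every accuracy $\eps$, up to constant factors in the complexity and in $\eps$, and an additive term $\log(1/\delta)\operatorname{poly}(\log(n)/\eps)$.
\item For Tsallis entropy of fixed order $1<q<1.5$ on unrestricted alphabets, the complexity is $\widetilde\Theta\bigl(\sqrt{\log(1/\delta)}/\eps^{1/(2q-2)}+\log(1/\delta)/\eps\bigr)$. Together with the result of Liu and Wang (NeurIPS 2026), this covers all $q>1$.
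\end{itemize}
\end{abstract}

\section{Introduction}

The cost of a statistical test depends on the confidence required of it. Repeating a constant error test $O(\log(1/\delta))$ times reduces its error to $\delta$, and a basic question is when this is wasteful. Classically, repetition is suboptimal for identity and closeness testing \cite{DGPP18,DGKPP21}. For quantum algorithms, it is optimal for phase estimation \cite{MdW23}, whereas search needs only an extra factor $\sqrt{\log(1/\delta)}$ \cite{BCWZ99}.

Liu and Wang \cite{LW26} recently proved that repetition is optimal, or nearly so, for $\ell_2$-closeness testing, Tsallis entropy estimation of order $q\ge1.5$, and several other tasks. They observed that their method does not explain the square root in quantum search, and asked which testing and estimation problems can do better than repetition. The complexities in their examples do not depend on the alphabet size $n$. For large-alphabet problems, much less was known. For example, estimating total variation distance to small constant accuracy takes $\widetilde\Theta(\sqrt n)$ queries at constant error \cite{BHH11,BKT20}. To our knowledge, the bounds available at error $\delta$ were the product and the sum of this quantity and $\log(1/\delta)$.

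In this paper, we answer the question for all problems that have constant tolerance and separation in a natural histogram distance. All of them beat repetition, and all of them have the same complexity up to constant factors.

\subsection{Main results}

An \emph{instance} on $[n]$ is a tuple $P=(p_1,\dots,p_k)$ of distributions on $[n]$, each given by a purified oracle. Let $\cF$ be the class of functions $\varphi:\mathbb R_{\ge0}^{k+1}\to\mathbb R$ that are $1$-Lipschitz in the $\ell_1$ norm and \emph{homogeneous}, meaning that $\varphi(tx)=t\varphi(x)$ for $t\ge0$. Define the \emph{histogram distance} by
\[
d(P,P')=\sup_{\varphi\in\cF}|\varphi(P)-\varphi(P')|,
\qquad\text{where}\quad
\varphi(P)=\sum_{i=1}^n\varphi\bigl(1/n,\,p_1(i),\dots,p_k(i)\bigr).
\]
This pseudometric ignores the labels and compares instances on alphabets of any sizes. It is a bounded-Lipschitz distance of the kind used in the comparison of statistical experiments \cite{LC86}. The total variation distance between $p_1$ and $p_2$, and the distance from $p_1$ to the uniform distribution, both have the form $\varphi(P)$.

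\begin{definition}[Tolerant composite hypothesis testing]
Two sets $\Theta_0,\Theta_1$ of instances form a \emph{$\gamma$-tolerant pair} if the following hold.
\begin{itemize}
\item Tolerance: for $b=0,1$, the set $\Theta_b$ contains all instances within distance $\gamma$ of some instance $P_b$.
\item Separation: $d(P,P')\ge\gamma$ for all $P\in\Theta_0$ and $P'\in\Theta_1$.
\end{itemize}
The task $\mathrm{HT}_n(\Theta_0,\Theta_1)$ is to decide which of the two sets contains a given instance on $[n]$, promised that one of them does.
\end{definition}

\begin{theorem}[Universality]\label{thm:main}
Fix $k\ge1$ and $\gamma>0$. For every $\gamma$-tolerant pair, every $n\ge n_0(k,\gamma)$, and every $\delta\in(0,1/3]$, the quantum query complexity of $\mathrm{HT}_n(\Theta_0,\Theta_1)$ with both errors at most $\delta$ is
\[
\Theta\Bigl(\sqrt{n\log(1/\delta)}+\log(1/\delta)\Bigr).
\]
The implied constants depend only on $k$ and $\gamma$.
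\end{theorem}

Throughout, we write $m=\lceil\log(1/\delta)\rceil$. The leading term above is $m\sqrt{n/m}$, the cost of $m$ constant error instances on $n/m$ symbols. Our second result shows that this relation persists when the accuracy shrinks with $n$. It applies even when the constant error complexity is unknown.

For a functional $F$, let $Q_\delta(n,\eps)$ be the query complexity of estimating $F$ on $[n]$ to additive error $\eps$ with failure probability $\delta$. Put $Q=Q_{1/3}$ and $Q(0,\eps)=0$. We call $F$ a \emph{H\"older divergence} if $F(P)=\sum_i f(p_1(i),\dots,p_k(i))$, where $f$ is homogeneous and is H\"older continuous on the unit simplex. Examples are total variation distance, squared Hellinger distance, and Jensen--Shannon divergence.

\begin{theorem}[Scaling law]\label{thm:scaling}
Let $F$ be a H\"older divergence or the Shannon entropy. Let $n\ge3$, $\eps\in(0,1/2]$, $\delta\in(0,1/3]$, and $n'=\lfloor(n-1)/m\rfloor$. Then
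\[
\Omega\bigl(m\,Q(n',10\eps)\bigr)\ \le\ Q_\delta(n,\eps)\ \le\ O\bigl(m\,Q(n',\eps/3)\bigr)+m\Lambda^{c}.
\]
Here $\Lambda=1/\eps$ for a divergence and $\Lambda=\log(n)/\eps$ for entropy. The implied constants depend only on $k$, and the exponent $c$ depends only on $F$.
\end{theorem}

\paragraph{Relation to earlier work.}
Bounds of the shape $m\cdot(\text{complexity at size }n/m)$ have appeared for individual problems. These include search \cite{BCWZ99}, classical identity and closeness testing \cite{DGPP18,DGKPP21}, and the approximate degree lower bounds of Sherstov and Thaler \cite{ST19}, which embed many small instances in a large one. We give general reductions in both directions for purified oracles.

At constant error, the classical hardness of tolerant problems is proved by moment matching \cite{VV11,WY16,CJKL22}. Kayal et al.\ \cite{KMSS26} developed a quantum version and proved an $\Omega(\sqrt n)$ bound for image size testing. Our Lemma~\ref{lem:constant} follows their hybrid argument, with a construction that matches moments near any two given instances. The term $\log(1/\delta)$ in Theorem~\ref{thm:main} comes from the one-parameter argument of \cite{MdW23,LW26}.

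\subsection{Applications}

Table~\ref{tab:app} lists the explicit bounds that follow.

\begin{table}[htb]
\centering\small
\caption{Quantum query complexities, with $m=\lceil\log(1/\delta)\rceil$. The first three rows assume fixed thresholds or accuracy and large $n$. The exact conditions are given in the corollaries.}
\label{tab:app}
\begin{tabular}{@{}lll@{}}
\toprule
Problem & Prior results (constant error) & This paper\\
\midrule
Tolerant uniformity and closeness testing & $O(\sqrt n)$ \cite{BHH11} & $\Theta(\sqrt{nm}+m)$\\
Uniformly continuous functionals & $\widetilde\Theta(\sqrt n)$ for total variation \cite{BHH11,BKT20} & $\Theta(\sqrt{nm}+m)$\\
Shannon entropy ($m\le n/C$) & $\widetilde\Theta(\sqrt n)$ \cite{BKT20,GL20} & $\widetilde\Theta(\sqrt{nm})$\\
Tsallis entropy, $1<q<1.5$ & $\widetilde\Theta(1/\eps^{1/(2q-2)})$ \cite{CGLWW26} & $\widetilde\Theta(\sqrt m/\eps^{1/(2q-2)}+m/\eps)$\\
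\bottomrule
\end{tabular}
\end{table}

\paragraph{Tolerant uniformity and closeness testing.}
The first application concerns the total variation distance $d_{\rm TV}$.

\begin{corollary}\label{cor:tv}
Fix $0<a<b<1$. For large $n$ and $\delta\le1/3$, distinguishing $d_{\rm TV}(p_1,p_2)\le a$ from $d_{\rm TV}(p_1,p_2)\ge b$ has query complexity $\Theta(\sqrt{nm}+m)$. This holds both when $p_2$ is unknown and when $p_2$ is uniform.
\end{corollary}

\paragraph{Continuous functionals.}
For a uniformly continuous functional, each fixed accuracy other than the borderline one is either attained by a constant guess or has the universal cost.

\begin{corollary}\label{cor:functional}
Let $F$ be a real functional on instances that is uniformly continuous with respect to $d$, and fix $0<\eps<(\sup F-\inf F)/2$. For large $n$ and $\delta\le1/3$, we have $Q_\delta(n,\eps)=\Theta(\sqrt{nm}+m)$.
\end{corollary}

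This covers $\varphi(P)$ for every continuous homogeneous $\varphi$, and continuous functions of finitely many such sums.

\paragraph{Entropy estimation.}
Shannon entropy is not uniformly continuous with respect to $d$, but the scaling law applies to it.

\begin{corollary}\label{cor:shannon}
There is a constant $C$ such that, for every sufficiently small fixed $\eps$ and all $\delta\le1/3$ with $m\le n/C$, Shannon entropy estimation has query complexity $\sqrt{nm}$ up to factors polylogarithmic in $n$.
\end{corollary}

For Tsallis entropy of order $q\ge1.5$, the complexity is $\widetilde\Theta(m/\eps)$ \cite{LW26}. Our reductions show that $1.5$ is exactly the order below which repetition stops being near-optimal, among orders $q>1$.

\begin{theorem}\label{thm:tsallis}
Fix $1<q<1.5$. For sufficiently small $\eps$ and all $\delta\le1/3$, the query complexity of $q$-Tsallis entropy estimation, in the worst case over alphabet sizes, is
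\[
\widetilde\Theta\left(\frac{\sqrt{\log(1/\delta)}}{\eps^{1/(2q-2)}}+\frac{\log(1/\delta)}{\eps}\right).
\]
The hidden factors are polylogarithmic in $1/\eps$ and independent of $\delta$.
\end{theorem}

\subsection{Techniques}

\paragraph{Merging.}
For lower bounds, we place about $m$ hard instances on disjoint parts of the alphabet. The number $t$ of parts drawn from the alternative plays the role of the phase in \cite{LW26}. If one part costs $A$ queries, then an algorithm with far fewer than $mA$ queries has an acceptance probability exponentially close to a polynomial in $t$ of degree a small fraction of $m$. This step uses the multiplicative adversary argument behind the XOR lemma of Lee and Roland \cite{Spa08,LR13}. A discrete Remez inequality then rules out error $\delta$.

\paragraph{Splitting.}
For upper bounds, we hash the alphabet into about $m$ buckets and run a constant error algorithm on each. One query to a single bucket costs $\sqrt m$ queries by amplitude amplification, so treating the buckets separately costs $m^{3/2}$ per round. We show that all buckets can be queried simultaneously at total cost $O(m)$. A transducer construction then simulates all rounds together, so that the cost of simulation error $\delta$ is paid only once.

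\subsection{Discussion}

Theorem~\ref{thm:main} needs tolerance on both sides. An exact null hypothesis can be cheaper: uniformity testing takes $O(n^{1/3})$ queries at constant error \cite{BHH11}. We have not optimized the dependence on $\gamma$, and we count only queries.

Two questions remain. The first is whether the additive term in Theorem~\ref{thm:scaling} can be reduced enough to make the scaling law tight at all accuracies. The second is whether spectral functionals of mixed states obey a similar law. Our splitting step uses a known basis of symbols, and we have no substitute for it when the eigenbasis is unknown.

\section{Preliminaries}

Logarithms are natural. A purified oracle for $p$ is a unitary $\cO$ with $\cO\ket0=\sum_i\sqrt{p(i)}\ket i\ket{\chi_i}$, where the $\ket{\chi_i}$ are unit vectors \cite{GL20}. A query is a possibly controlled use of one of the $k$ oracles or of its inverse. An algorithm may depend on the register sizes and must work for all valid oracles. Its complexity is the worst case over register sizes.

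One query gives a classical sample. One query also implements an oracle for the image of $p$ under a known randomized map, with the old label kept in the auxiliary register. In particular, we may relabel symbols or split a symbol into equal parts. A constant number of repetitions reduces an error $\delta\le1/3$ to $e^{-Cm}$, for any constant $C$.

We use two properties of $d$. First, $|\varphi(x)|\le\|x\|_1$ for $\varphi\in\cF$, and changing the vectors $(1/n,p_1(i),\dots,p_k(i))$ by a total of $\eta$ in $\ell_1$ changes $\varphi(P)$ by at most $\eta$. Second, by the Arzel\`a--Ascoli theorem, there is a finite set $\cF_\eta\subset\cF$ that approximates every member of $\cF$ to within $\eta\|x\|_1$. Hence
\begin{equation}\label{eq:net}
d(P,P')\le\max_{\varphi\in\cF_\eta}|\varphi(P)-\varphi(P')|+2(k+1)\eta .
\end{equation}

We also use the Markov brothers' inequalities \cite{Riv90}. If a polynomial $h$ of degree at most $N$ satisfies $|h|\le1$ on $[0,D]$, then
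\begin{equation}\label{eq:markov}
\max_{[0,D]}|h'|\le\frac{2N^2}{D},
\qquad
\frac{|h^{(j)}(0)|}{j!}\le\frac{(4N^2/D)^j}{(2j)!}.
\end{equation}

\section{Merging and Splitting}

Constants in this section may depend on $k$.

\subsection{Merging}

We need the tightness of the adversary bound for arbitrary unitary oracles.

\begin{theorem}[\cite{Bel15}, extending \cite{LMRSS11}]\label{thm:adv}
Let $(\cO_x)_{x\in X}$ and $(\cO_y)_{y\in Y}$ be disjoint nonempty finite families of unitaries on one space. Suppose that distinguishing them with error $1/4$ requires $A$ queries. Then there is an $X\times Y$ matrix $\Gamma_0$ of norm $1$ such that the block matrix $\bigl(\Gamma_0[x,y](\cO_x-\cO_y)\bigr)_{x,y}$ has norm $O(1/A)$.
\end{theorem}

Let $P^1,\dots,P^M$ be instances on $[n']$ and let $\lambda\in(0,1]$. The instance $\Merge_\lambda(P^1,\dots,P^M)$ has alphabet $\{*\}\cup([M]\times[n'])$. Its $r$-th distribution gives mass $1-\lambda$ to $*$ and mass $\lambda p^j_r(i)/M$ to $(j,i)$.

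\begin{lemma}[Merging]\label{lem:merge}
Let $X,Y$ be nonempty sets of instances on $[n']$, and let $A<\infty$ be the complexity of distinguishing them with error $1/3$. Let $\alpha>0$, and let $E\subseteq[M]$ satisfy $|E|\ge\alpha M$. For $P^1,\dots,P^M\in X\cup Y$, write $t=|\{j:P^j\in Y\}|$. Suppose that a $T$-query algorithm accepts $\Merge_\lambda(P^1,\dots,P^M)$ with probability at least $1/2$ whenever $t=0$, and at most $e^{-2M}/8$ whenever $t\in E$. Then
\[
T=\Omega_\alpha\bigl(MA/\sqrt\lambda\bigr).
\]
\end{lemma}

\begin{proof}
Fix register sizes at which $A$ queries are needed. Replace $X$ and $Y$ by finite $1/(100A)$-nets of their oracle tuples. By the hybrid argument, distinguishing the nets with error $1/4$ still needs $A$ queries. Apply Theorem~\ref{thm:adv} to the direct sum of the $k$ oracles, and set
\[
\Gamma=\begin{pmatrix}0&\Gamma_0\\ \Gamma_0^\dagger&0\end{pmatrix},
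\qquad
Z=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.
\]
We have $\cO_y^\dagger-\cO_x^\dagger=\cO_x^\dagger(\cO_x-\cO_y)\cO_y^\dagger$. Therefore the commutators of $\Gamma\otimes I$ with $\bigoplus_{x\in X\cup Y}\cO_x$ and with its inverse have norm at most some $\xi=O(1/A)$, and $\xi\le2$. Let $u$ be a unit vector with $\Gamma u=u$. Since $Z\Gamma Z=-\Gamma$, we have $\langle u,Zu\rangle=0$, so $u$ has squared norm $1/2$ on each of $X$ and $Y$.

\emph{Growth of a potential.}
Run the algorithm on the superposition $u^{\otimes M}$ of inputs, and let $\Psi$ be the final joint state. For the $r$-th merged distribution we supply the oracle $U=GRG^\dagger$, with initial state $\ket*$. Here $G$ fixes $\ket*$ and applies the $r$-th oracle of $P^j$ on block $j$. The fixed rotation $R$ sends $\ket*$ to
\[
\sqrt{1-\lambda}\,\ket*+\sqrt{\lambda/M}\sum_j\ket j\ket0,
\]
and satisfies $\|R-I\|\le2\sqrt\lambda$. Inverse and controlled queries have the same form, with $R$ inverted or controlled.

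Choose $\kappa$ with $(1+2\kappa)^\alpha=e^6$. Let $V=(I+\kappa(I-\Gamma))^{\otimes M}$ act on the input registers. Each tensor factor is at least $I$, and on block $j$ only the $j$-th factor fails to commute with $G$. Thus $\|VGV^{-1}-G\|\le\kappa\xi$, and likewise for $G^\dagger$. Since $U=I+G(R-I)G^\dagger$,
\[
\|VUV^{-1}\|\le1+2\sqrt\lambda\,(2\kappa\xi+\kappa^2\xi^2)=1+O_\alpha(\sqrt\lambda/A).
\]
The operator $V$ fixes the initial state and commutes with all other gates. Hence
\begin{equation}\label{eq:potential}
\|V\Psi\|^2\le\exp\bigl(O_\alpha(T\sqrt\lambda/A)\bigr).
\end{equation}

\emph{Fourier decay.}
Draw the $M$ inputs independently from $|u|^2$. Let $z\in\{0,1\}^M$ record which of them lie in $Y$; this string is uniform. Let $g(z)$ be the acceptance probability given $z$. If $\Pi$ is the accepting projector, the Fourier coefficients of $g$ are $\widehat g(S)=\bra\Psi Z_S\otimes\Pi\ket\Psi$, where $Z_S$ applies $Z$ to the registers in $S\subseteq[M]$.

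For $|s|\le1$ we have $(1+\kappa(1-s))(1+\kappa(1+s))\ge1+2\kappa$. Together with $Z\Gamma Z=-\Gamma$, this gives $\|V^{-1}Z_SV^{-1}\|\le(1+2\kappa)^{-|S|}$. Consequently
\begin{equation}\label{eq:tail}
\zeta:=\sum_{|S|\ge|E|}|\widehat g(S)|\le2^Me^{-6M}\|V\Psi\|^2 .
\end{equation}

\emph{Extrapolation.}
Delete these Fourier terms and average over strings of weight $t$. The result is a polynomial $h(t)$ of degree at most $N=|E|-1$. It satisfies $h(0)\ge1/2-\zeta$, and $|h|\le e^{-2M}/8+\zeta$ on $E$. Lagrange interpolation at the distinct integers in $E$ gives
\[
|h(0)|\le\max_E|h|\sum_{i=0}^N\frac{M^N}{i!\,(N-i)!}
=\frac{(2M)^N}{N!}\max_E|h|\le e^{2M}\max_E|h|.
\]
Thus $\zeta\ge\frac3{16}e^{-2M}\ge e^{-4M}$. By \eqref{eq:tail}, $\|V\Psi\|^2\ge e^M$, and \eqref{eq:potential} completes the proof.
\end{proof}

\subsection{Splitting}

We first simulate Hamiltonian evolutions interleaved with arbitrary gates. Linear cost is known at constant error \cite{LMRSS11}, and an additive logarithm is known for a single evolution \cite{LC17}. We need both features together. The proof uses the transducer method of Belovs, Jeffery, and Yolcu \cite{BJY24}; we make no claim of priority for this auxiliary lemma.

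\begin{lemma}\label{lem:sim}
Let $W$ be a Hermitian unitary, let $J$ be a fixed isometry, and put $H=J^\dagger WJ$. Consider a circuit of fixed unitaries and evolutions $e^{-itH}\otimes I$, with $t\ge0$ and total evolution time $T$. For $\eta\le1/2$, its output state can be prepared to within $\eta$ using $O(T+\log(1/\eta))$ controlled queries to $W$.
\end{lemma}

\begin{proof}
Let $g(w)=-(1-w^2)-i(3w-w^3)/2$. Since $W^2=I$, we have $g(W)=-iW$. On the unit circle, $|g|\le4$ and
\[
\operatorname{Re}g(e^{i\theta})=-2\sin^2\theta+2\sin^3\theta\le0.
\]
So for $s>0$ the polynomial $f_s=(1+sg)/\sqrt{1+16s^2}$ is bounded by $1$ on the unit disc. Also, $J^\dagger f_s(W)J=e^{-isH}+O(s^2)$.

Cut the evolutions into short steps, and replace each step of length $s$ by $J^\dagger f_s(zW)J$. The circuit becomes a matrix polynomial $C(z)=\sum_\ell C_\ell z^\ell$. If the steps are short enough, $C(1)$ is within $\eta$ of the original circuit. Since $|g|\le12$ on $|w|=2$, Cauchy's estimate gives
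\begin{equation}\label{eq:cauchy}
\|C_\ell\|\le e^{12T}2^{-\ell}.
\end{equation}

We claim that there is a contraction $\mathsf M=\left(\begin{smallmatrix}\mathsf A&\mathsf B\\ \mathsf C&\mathsf D\end{smallmatrix}\right)$, independent of $W$, such that
\[
C(z)=\mathsf A+\mathsf BX(I-\mathsf DX)^{-1}\mathsf C,\qquad X=z(I\otimes W),\quad |z|<1.
\]
It acts on the direct sum of the circuit's space and a private space. By the bounded real lemma \cite{Vai85}, every scalar polynomial bounded by $1$ on the disc has such a finite-dimensional representation with $X=zI$. Tensoring with the identity and compressing by $J$ gives one for each step. A fixed unitary needs no private space. For a product, give the factors separate private spaces and multiply their contractions. This proves the claim.

Now take the direct sum of the private space and $2K$ copies of the circuit's space, called slots. For $\ell=1,\dots,2K$, apply $\mathsf M$ to slot $\ell$ and the private space, and then apply $I\otimes W$ to the private space. Each contraction is implemented by a unitary with a fresh success flag. This uses $2K$ queries. On success, it maps slot $\ell'$ to slot $\ell\ge\ell'$ by $C_{\ell-\ell'}$.

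Start in the uniform superposition of the first $K$ slots, and project onto the uniform superposition of all $2K$ slots. The resulting operator is
\[
\frac1{\sqrt2}\cdot\frac1K\sum_{\ell'=1}^K\ \sum_{\ell=0}^{2K-\ell'}C_\ell .
\]
By \eqref{eq:cauchy}, it is within $\eta$ of $C(1)/\sqrt2$ for some $K=O(T+\log(1/\eta))$. Reduce the success amplitude to $1/2\pm O(\eta)$ with an ancilla, and apply one round of amplitude amplification \cite{BHMT02}. The error is $O(\eta)$, and rescaling $\eta$ proves the lemma.
\end{proof}

Let $B_1,\dots,B_M$ be known disjoint sets of symbols, called buckets, and let $t>0$. For a distribution $p$, put $\beta_j=p(B_j)$ and define a distribution on $B_j\cup\{\bot\}$ by
\begin{equation}\label{eq:bucket}
p^{[j]}(i)=\sin^2\bigl(t\sqrt{\beta_j}\bigr)\frac{p(i)}{\beta_j},
\qquad
p^{[j]}(\bot)=\cos^2\bigl(t\sqrt{\beta_j}\bigr).
\end{equation}
If $\beta_j=0$, all the mass is on $\bot$. Write $P^{[j]}=(p_1^{[j]},\dots,p_k^{[j]})$.

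\begin{lemma}[Splitting]\label{lem:split}
Let $\mathcal A_1,\dots,\mathcal A_M$ be $T$-query algorithms, and let $\eta\le1/2$. Independent runs of the $\mathcal A_j$ on valid oracles for the $P^{[j]}$ can be simulated jointly, to total variation error $\eta$, with
\[
O\bigl(t\sqrt M\,T+\log(1/\eta)\bigr)
\]
queries to $P$.
\end{lemma}

\begin{proof}
Consider one oracle $\cO$, and let $\psi_j$ be the component of $\cO\ket0$ whose label lies in $B_j$. Give algorithm $j$ a control qubit $c_j$ and a query register $R_j$ with an extra basis state $\ket\bot$. Put
\[
S_j=\ket1\bra1_{c_j}\otimes\ket{\psi_j}\bra\bot_{R_j},\qquad S=\sum_jS_j.
\]
The rotation $\exp(t(S_j-S_j^\dagger))$ is a controlled oracle for $p^{[j]}$ with initial state $\ket\bot$. Terms with different $j$ act on different registers. Hence $\exp(t(S-S^\dagger))$ makes one query for every algorithm.

The operator $S/\sqrt M$ has a one-query block encoding. Prepare $\cO\ket0$ in a fresh register $R_0$, and compute its bucket number $j$, or $0$ if it has none. Controlled on $j\ge1$, swap $R_0$ with $R_j$ and copy $c_j$ to a flag. Finally, project $R_0$ onto $\ket\bot$, the flag onto $\ket1$, and the bucket number onto $M^{-1/2}\sum_{j=1}^M\ket j$.

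It follows that $i(S-S^\dagger)/(2\sqrt M)$ has a block encoding $U$ that uses $O(1)$ queries. We make $U$ Hermitian by passing to $\ket0\bra1\otimes U+\ket1\bra0\otimes U^\dagger$ with an ancilla in the state $\ket+$. A selector register combines the $k$ oracles and the two signs into one Hamiltonian. Using the control qubits, we may assume that all algorithms follow a common schedule of $2kT$ queries. The total evolution time is $O(t\sqrt M\,T)$, and Lemma~\ref{lem:sim} applies.
\end{proof}

Two classical lemmas let us choose representative buckets. The first uses the flattening idea of Diakonikolas and Kane \cite{DK16}.

\begin{lemma}\label{lem:flat}
Let $\tau,\eta\in(0,1)$. From $O((1/\tau+m)/\eta)$ samples one can compute integers $s_i\ge1$ with $\sum_i(s_i-1)\le2k/\tau$ such that, with probability at least $1-\delta/5$,
\[
p_r\bigl(\{i:p_r(i)/s_i>\tau\}\bigr)\le\eta\qquad\text{for all }r.
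\]
\end{lemma}

\begin{proof}
Let $\widehat p_r$ be the empirical distribution of $N$ samples from $p_r$, and set $s_i=1+\lfloor(2/\tau)\sum_r\widehat p_r(i)\rfloor$. If $p_r(i)/s_i>\tau$, then $p_r(i)>\tau$ and $\widehat p_r(i)<p_r(i)/2$. The set $\{i:p_r(i)>\tau\}$ has at most $2^{1/\tau}$ subsets. A subset of mass above $\eta$ has empirical mass below half its true mass with probability at most $e^{-N\eta/8}$. A union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:hash}
For every $R$ there is $c_R>0$ with the following property. Suppose that $R$ nonnegative vectors $a$, indexed by the symbols, each satisfy $M\|a\|_2^2\le c_R\eta^2$. Assign the symbols to $M$ buckets independently and uniformly. With probability at least $1-e^{-M}$, all but $M/20$ buckets satisfy
\[
\Bigl|M\sum_{i\in B_j}a_i-\sum_ia_i\Bigr|\le\eta\qquad\text{for all $R$ vectors}.
\]
\end{lemma}

\begin{proof}
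Fix a vector and a direction of deviation. By Chebyshev's inequality, each bucket deviates with probability at most $c_R$. The indicators of the events $i\in B_j$ are negatively associated \cite{DR98}, so any $s$ given buckets all deviate with probability at most $c_R^s$. Hence the probability that some vector and direction has at least $M/(40R)$ deviating buckets is at most $2R\cdot2^Mc_R^{M/(40R)}$. This is at most $e^{-M}$ when $c_R$ is small enough.
\end{proof}

\section{Quantum Distribution Testing with Small Error}

\subsection{The scaling law}

We prove the lower bound in a form that also covers Tsallis entropy.

\begin{proposition}\label{prop:lower}
Fix $q\ge1$. Suppose that $F$ is continuous on each alphabet, is unchanged by adding symbols of mass zero, and satisfies
\[
F\bigl(\Merge_\lambda(P^1,\dots,P^M)\bigr)=c(\lambda,M)+\frac{\lambda^q}{M^q}\sum_{j=1}^MF(P^j),
\]
where $c(\lambda,M)$ does not depend on the instances. Then
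\[
Q_\delta(n,\eps)=\Omega\bigl(m\,Q(n',10\eps m^{q-1})\bigr),\qquad n'=\lfloor(n-1)/m\rfloor,
\]
with a constant that depends only on $k$ and $q$.
\end{proposition}

\begin{proof}
Put $\Delta_\ell=2^\ell\eps m^{q-1}$ for $\ell\ge0$. The \emph{cells} at level $\ell$ are the sets of instances on $[n']$ with $F\in[j\Delta_\ell,(j+1)\Delta_\ell)$, for $j\in\mathbb Z$. Call two cells \emph{far} if their indices differ by at least $10$. Let $A_\ell$ be the largest constant error complexity of distinguishing two far cells at level $\ell$. We first show that
\begin{equation}\label{eq:search}
Q(n',10\Delta_0)\le\sum_{\ell\ge0}O(\ell+1)A_\ell .
\end{equation}

Since $F$ is bounded on $[n']$, we may start at a level where it is known to within $20\Delta_\ell$. This leaves $O(1)$ candidate cells. Test all far pairs of candidates, with total failure probability $2^{-\ell}/6$, and choose a cell that loses no test. The true cell loses none, and every cell far from it loses one. So the left endpoint of the chosen cell is within $10\Delta_\ell=20\Delta_{\ell-1}$ of $F$. Descending to level $0$ proves \eqref{eq:search}.

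Now let $X,Y$ be nonempty far cells at level $\ell$. Merge $M=m$ instances with $\lambda=2^{-\ell/q}$, which uses at most $n$ symbols. If $t$ of the instances lie in $Y$, the merged value lies in
\[
a+bt/m+[0,\eps],
\]
where $a$ and $b$ are known and $|b|\ge10\eps$. An $\eps$-accurate estimate is within $2\eps$ of $a$ when $t=0$, and at least $3\eps$ from $a$ when $t\ge m/2$. After constant repetition, Lemma~\ref{lem:merge} with $\alpha=1/2$ gives
\[
A_\ell=O\bigl(2^{-\ell/(2q)}Q_\delta(n,\eps)/m\bigr).
\]
Substituting this in \eqref{eq:search} proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scaling}]
The lower bound is Proposition~\ref{prop:lower} with $q=1$. Its hypothesis follows from homogeneity for divergences and from the chain rule for entropy.

For the upper bound, write $f(x)=-x\log x$ in the entropy case, and extend $F=\sum_if$ to unnormalized lists of vectors. For lists of $O(n)$ vectors with total mass $O(1)$, there is $\theta>0$ such that
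\begin{equation}\label{eq:holder}
|F(w)-F(w')|=O\bigl(\|w-w'\|_1^\theta\bigr),
\end{equation}
with an extra factor $\log n$ for entropy. For entropy this is the usual continuity bound. For divergences it follows from H\"older's inequality and the estimate
\[
|f(x)-f(y)|=O\bigl(\|x-y\|_1^\theta(\|x\|_1+\|y\|_1)^{1-\theta}\bigr).
\]

Set $M=8m$, $\eta=\Lambda^{-c_1}$, and $\tau=\eta^3/M$, where $c_1$ is a large constant depending on $F$. If $n\le2k/\tau$, learn the distributions to $\ell_1$ error $\eta$ and evaluate $F$. This takes $O((n+m)/\eta^2)=m\Lambda^{O(1)}$ samples. Assume from now on that $n>2k/\tau$.

\emph{Flattening.}
Apply Lemma~\ref{lem:flat} and split symbol $i$ into $s_i$ equal parts. This costs $m\Lambda^{O(1)}$ samples and gives an instance $\widetilde P$ on $\widetilde n\le2n$ symbols. A divergence is unchanged. Entropy increases by $\sum_ip(i)\log s_i$. We estimate this increase to within $\eps/3$, with failure probability $\delta/5$, from $O(m\Lambda^2)$ fresh samples. It remains to estimate $F(\widetilde P)$ to within $2\eps/3$.

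For the analysis, let $w$ be $\widetilde P$ with all entries above $\tau$ replaced by zero. When Lemma~\ref{lem:flat} succeeds, $\|w-\widetilde P\|_1\le k\eta$.

\emph{Hashing.}
Apply Lemma~\ref{lem:hash} to the following $k+3$ vectors: the constant vector $1/\widetilde n$, the $k$ coordinates of $w$, and the positive and negative parts of $(f(w_i))_i$. For each of them,
\[
M\|a\|_2^2\le M\|a\|_\infty\|a\|_1=O(\eta^3),
\]
with an extra factor $\log^2n$ for entropy. So the lemma applies when $c_1$ is large. In addition, at most $M/20$ buckets contain more than $20k\eta/M$ of the removed mass. Call a bucket \emph{good} if it is not exceptional in either sense. At least $0.9M$ buckets are good.

A good bucket has at most $(1+\eta)\widetilde n/M\le n'-1$ symbols, and it has mass $(1\pm O(\eta))/M$ in every distribution. Take $t=(\pi/2)\sqrt M$ in \eqref{eq:bucket}. Then $\widetilde P^{[j]}$ is within $O(\eta)$ in $\ell_1$ of the list $(Mw_i)_{i\in B_j}$. For a divergence,
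\[
\sum_{i\in B_j}f(Mw_i)=M\sum_{i\in B_j}f(w_i)=F(w)\pm2\eta .
\]
By \eqref{eq:holder}, $F(\widetilde P^{[j]})$ is therefore within $\eps/3$ of $F(\widetilde P)$. For entropy, the same calculation shows that it is within $\eps/3$ of $F(\widetilde P)-\log M$.

\emph{Estimation.}
On every bucket with at most $n'-1$ symbols, run an $\eps/3$-accurate estimator with failure probability $10^{-3}$. Assign the value $0$ to the other buckets. Take the median, and add $\log M$ in the entropy case. The result can be wrong only if at least $0.4M$ good runs fail. By independence, this has probability at most $2^M10^{-1.2M}\le e^{-M}$.

Lemma~\ref{lem:split} implements all the runs, to error $\delta/5$, with $O(m\,Q(n',\eps/3)+m)$ queries. The total failure probability is at most $3\delta/5+2e^{-M}\le\delta$.
\end{proof}

\subsection{A lower bound near any two instances}

We next prove the constant error bound to which the merging lemma will be applied.

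The acceptance probability can be made polynomial in the input probabilities. Put $\psi=\sum_i\pm\sqrt{p(i)}\ket i\ket1$, which is orthogonal to the initial state $\ket0$. Then
\[
I-(\ket0-\ket\psi)(\bra0-\bra\psi)
\]
is an oracle for $p$, and its entries have degree at most two in the signed amplitudes. The acceptance probability of a $T$-query algorithm thus has degree at most $4T$ in these amplitudes. Averaging over independent signs leaves a polynomial of degree at most $2T$ in the $p_r(i)$. We call it the \emph{acceptance polynomial}.

\begin{lemma}\label{lem:gadget}
Let $K\ge1$, $\eta\in(0,1)$, and $D=12K^2/\eta$. There is a signed measure $\sigma$ on $[0,D]$ with $\int(1+x)\,d|\sigma|\le\eta$ such that
\[
\int h\,d\sigma=h(1)-h(0)-h'(0)
\]
for every polynomial $h$ of degree at most $K$.
\end{lemma}

\begin{proof}
Suppose that $|h(x)|\le1+x$ on $[0,D]$, and write $h(x)=h(0)+xg(x)$. Then $|g|\le3$ on $[1,D]$. Let $\rho=\max_{[0,D]}|g|$. By \eqref{eq:markov}, $\rho\le3+2K^2\rho/D$, so $\rho\le6$. Applying \eqref{eq:markov} again,
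\[
|h(1)-h(0)-h'(0)|=|g(1)-g(0)|\le12K^2/D=\eta.
\]
So this linear functional has norm at most $\eta$ with respect to $\max_{[0,D]}|h(x)|/(1+x)$. The Hahn--Banach and Riesz representation theorems give $\sigma$.
\end{proof}

\begin{lemma}\label{lem:constant}
For every $k$ and $\gamma>0$ there are $c,n_1>0$ such that the following holds for all instances $P_0,P_1$ and all $n\ge n_1$. Distinguishing the instances on $[n]$ within distance $\gamma$ of $P_0$ from those within distance $\gamma$ of $P_1$, with error $1/3$, requires $c\sqrt n$ queries. In particular, both sets are nonempty.
\end{lemma}

\begin{proof}
Take $\eta$ small in terms of $k$ and $\gamma$. Constants in $O(\cdot)$ depend only on $k$. For a measure $\nu$ on $\mathbb R_{\ge0}^k$, write $\varphi(\nu)=\int\varphi(1,y)\,d\nu(y)$.

\emph{Truncation.}
If $P_b$ has $N_b$ symbols, let $\nu_b$ be the law of $N_b\cdot(p_1(i),\dots,p_k(i))$ for a uniform symbol $i$. Its mean is $(1,\dots,1)$, and $\varphi(\nu_b)=\varphi(P_b)$.

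Replace each atom of weight $w$ at a point $y$ with $\|y\|_1>1/\eta$ by an atom of weight $w\eta\|y\|_1$ at $y/(\eta\|y\|_1)$. This preserves the first moments and increases the total mass by at most $k\eta$. By homogeneity, it changes $\varphi(\nu_b)$ by at most $k\eta$. Add an atom at $0$ to make the total mass exactly $1+k\eta$. Now $\nu_0$ and $\nu_1$ are supported on $\|y\|_1\le1/\eta$ and agree on all affine functions. Moreover, $\varphi(\nu_b)=\varphi(P_b)\pm O(\eta)$ for every $\varphi\in\cF$.

\emph{Moment matching.}
Take $\sigma$ and $D$ from Lemma~\ref{lem:gadget} with $K=\lceil2\log n\rceil$. Let $\mu$ be the image of $\sigma\times(\nu_0-\nu_1)$ under $(x,y)\mapsto xy$, with Jordan decomposition $\mu_+-\mu_-$. It has total mass zero, and $\int(1+\|y\|_1)\,d|\mu|=O(\eta)$. Hence
\[
\pi_0=(\nu_0+\mu_-)/Z,\qquad\pi_1=(\nu_1+\mu_+)/Z
\]
are probability measures for a common $Z=1+O(\eta)$. They are supported on $\|y\|_1\le D/\eta$. Their means are $1\pm O(\eta)$ in each coordinate, and $\varphi(\pi_b)=\varphi(P_b)\pm O(\eta)$.

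For a polynomial $h$ on $\mathbb R^k$, put $h_y(x)=h(xy)$. Then
\[
Z\int h\,d(\pi_0-\pi_1)=\int\Bigl(h_y(1)-\int h_y\,d\sigma\Bigr)\,d(\nu_0-\nu_1)(y).
\]
If $h_y$ is replaced by its Taylor polynomial $h_y^{\le K}$, the integrand becomes $h(0)+\nabla h(0)\cdot y$. This is affine in $y$, so it integrates to zero. Therefore
\begin{equation}\label{eq:match}
\Bigl|\int h\,d(\pi_0-\pi_1)\Bigr|
=O\Bigl(\max_{y\ge0,\ \|y\|_1\le1/\eta}\ \max_{[0,D]}\,\bigl|h_y-h_y^{\le K}\bigr|\Bigr).
\end{equation}

\emph{Random instances.}
Choose $\theta=1-O(\eta)$, with $\theta\le1$, so that $\theta$ times each coordinate mean of $\pi_0$ and $\pi_1$ is at most $1-2\eta$. Given $y_1,\dots,y_{n-1}\in\mathbb R_{\ge0}^k$, set $p_r(i)=\theta y_{i,r}/n$ and put the remaining mass on symbol $n$. If some remainder is negative, define the acceptance probability to be zero.

Draw the $y_i$ independently from $\pi_b$. They are bounded by $O(\eta^{-2}\log^2n)$. By Hoeffding's inequality and \eqref{eq:net}, with probability $1-o(1)$ the instance is valid, symbol $n$ has mass $O(\eta)$, and the distance to $P_b$ is $O(\eta)\le\gamma$. This is uniform in $P_b$. So the average acceptance probabilities of a correct $T$-query algorithm for $b=0$ and $b=1$ differ by at least $1/3-o(1)$.

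\emph{Hybrid argument.}
Change the laws of the $y_i$ from $\pi_0$ to $\pi_1$ one at a time. At each step, the other $n-2$ symbols have total mass at most $1-\eta$ in every distribution, except with probability $o(1/n)$. Fix such values. The acceptance polynomial is then a polynomial $h$ of degree at most $2T$ in the vector being changed. It lies in $[0,1]$ when that vector is nonnegative and has norm at most $\eta n$.

Thus every $h_y$ in \eqref{eq:match} is bounded by $1$ on $[0,\eta^2n]$. By \eqref{eq:markov} and $(2j)!\ge(2j/e)^{2j}$, its Taylor term of order $j>K$ is bounded on $[0,D]$ by
\[
\frac1{(2j)!}\Bigl(\frac{16T^2D}{\eta^2n}\Bigr)^j\le\Bigl(\frac{48e^2T^2}{\eta^3n}\Bigr)^j .
\]
If $T^2\le\eta^3n/(48e^3)$, these terms sum to at most $e^{-K}\le n^{-2}$. By \eqref{eq:match}, the $n-1$ steps together change the acceptance probability by $o(1)$. This is a contradiction for large $n$.
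\end{proof}

\subsection{Universality}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eta$ small in terms of $k$ and $\gamma$. The constants in $O(\eta)$ depend only on $k$, and all other constants may depend on $k$ and $\gamma$.

\emph{Upper bound.}
Regard $\varphi\in\cF$ as defining a H\"older divergence of $k+1$ arbitrary distributions. On $N$ symbols, it can be estimated to within $O(\eta)$ with $O(\sqrt N)$ queries at constant error, by the method of \cite{BHH11}. Indeed, let $v_i$ be the vector of the $k+1$ probabilities of symbol $i$. If $i$ is drawn from the average distribution, then
\[
\sum_i\varphi(v_i)=(k+1)\,\mathbb E\,\varphi(v_i/\|v_i\|_1).
\]
Except with probability $\eta$, we have $\|v_i\|_1\ge\eta/N$. In that case, amplitude estimation \cite{BHMT02} with $O(\sqrt N)$ queries finds $v_i$ to within $\eta\|v_i\|_1$, with probability $1-\eta$. Averaging $O(1/\eta^2)$ draws gives the estimate.

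By Theorem~\ref{thm:scaling}, with the uniform distribution as the first input, we can now estimate $\varphi(P)$ to within $O(\eta)$ for all $\varphi\in\cF_\eta$. The total failure probability is $\delta$, and the cost is $O(m\sqrt{n/m}+m)$. Choose an instance in $\Theta_0\cup\Theta_1$ that is consistent with these estimates. By \eqref{eq:net}, its distance from $P$ is $O(\eta)<\gamma$. By separation, it satisfies the same hypothesis as $P$.

\emph{The bound $\Omega(\sqrt{nm})$.}
Let $P_0,P_1$ be the centers given by tolerance, and let $n_1$ be the constant of Lemma~\ref{lem:constant} for radius $\gamma/2$. Suppose that $n'=\lfloor n/m\rfloor\ge\max\{n_1,1/\eta\}$. Let $X$ and $Y$ be the instances on $[n']$ within distance $\gamma/2$ of $P_0$ and $P_1$, respectively. Distinguishing them takes $\Omega(\sqrt{n'})$ queries.

Merge $m$ such instances with $\lambda=1$, drop the symbol $*$, and add $n-mn'<\eta n$ symbols of mass zero. By homogeneity, the resulting instance $P$ on $[n]$ satisfies
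\[
\Bigl|\varphi(P)-\frac1m\sum_j\varphi(P^j)\Bigr|\le2\eta\qquad\text{for all }\varphi\in\cF.
\]
If $t=0$, then $P\in\Theta_0$. If $t\ge(1-\eta)m$, then $d(P,P_1)\le\gamma/2+O(\eta)\le\gamma$, so $P\in\Theta_1$. After constant repetition, Lemma~\ref{lem:merge} with $\alpha=\eta$ shows that a tester needs $\Omega(m\sqrt{n'})=\Omega(\sqrt{nm})$ queries.

\emph{The bound $\Omega(m)$.}
For $n\ge n_1$, choose instances $P_0',P_1'$ on $[n]$ within distance $\gamma/2$ of $P_0,P_1$. Consider a $T$-query tester that accepts $\Theta_0$. Along the segment $(1-x)P_0'+xP_1'$, its acceptance polynomial has degree at most $2T$ in $x$. It is at least $2/3$ at $x=0$ and lies in $[0,\delta]$ on $[1-\eta,1]$. The extremal growth property of Chebyshev polynomials \cite{Riv90} gives $2/3\le\delta(4/\eta)^{2T}$, so $T=\Omega(m)$.

If the condition on $n'$ fails, then $m=\Omega(n)$, and the last bound already gives $\Omega(\sqrt{nm}+m)$.
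\end{proof}

\section{Applications}

\subsection{Tolerant testing and continuous functionals}

\begin{proof}[Proof of Corollary~\ref{cor:tv}]
The two distances are $\varphi(P)$ for $\varphi=|x_1-x_2|/2$ and $\varphi=|x_0-x_1|/2$, where $x_0$ is the coordinate $1/n$. Both are $1$-Lipschitz with respect to $d$. Both take the value $0$ and values arbitrarily close to $1$. Hence the hypotheses form a $\gamma$-tolerant pair with $\gamma=\min\{a,\,b-a,\,(1-b)/2\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:functional}]
Choose two instances whose values differ by more than $2\eps$. By uniform continuity, sufficiently small balls around them form a tolerant pair that any $\eps$-accurate estimator distinguishes. This gives the lower bound.

For the upper bound, run the algorithm of Theorem~\ref{thm:main} and choose any instance consistent with the estimates. Its distance from the input is $O(\eta)$. For small $\eta$, its value of $F$ is an $\eps$-accurate answer.
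\end{proof}

\subsection{Shannon entropy estimation}

\begin{proof}[Proof of Corollary~\ref{cor:shannon}]
For every sufficiently small fixed accuracy, the constant error complexity on $N$ symbols is $\widetilde\Theta(\sqrt N)$ \cite{BKT20,GL20}. Substitute $N=n'$ in Theorem~\ref{thm:scaling}. The additive term $m\operatorname{polylog}(n)$ is absorbed because $m\le\sqrt{nm}$.
\end{proof}

\subsection{Tsallis entropy estimation}

It suffices to estimate $F_q(p)=\sum_ip(i)^q$, since the Tsallis entropy is $(1-F_q)/(q-1)$. Put $a=1/(2q-2)>1$. Chen et al.\ \cite[Theorem 1.3]{CGLWW26} prove that the constant error complexity at accuracy $\eta$, on unrestricted alphabets, is $\widetilde\Theta(\eta^{-a})$.

The additive term of Theorem~\ref{thm:scaling} would be too large here. We therefore choose the buckets from samples and add their contributions.

\begin{proof}[Proof of Theorem~\ref{thm:tsallis}]
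Changing the complexity by a constant factor, assume that $m\ge4$. Put $\eta=\eps m^{q-1}$, so that $m\eta^{-a}=\sqrt m\,\eps^{-a}$.

\emph{Lower bound.}
The bound $\Omega(m/\eps)$ is \cite[Theorem 4.2]{LW26}. It dominates when $\eta$ is at least a constant. Otherwise, Proposition~\ref{prop:lower} applied to $F_q$ gives $\widetilde\Omega(m\eta^{-a})$.

\emph{Choosing buckets.}
Unions of $5m$ intervals of $[n]$ have VC dimension $O(m)$. Let $\widehat p$ be the empirical distribution of $O(m\log(1/\eps)/\eps)$ samples. By the relative deviation bound for VC classes \cite{BEHW89}, with probability $1-\delta/4$, every such union $S$ with $p(S)\ge\eps$ has $\widehat p(S)\ge p(S)/2$.

Call $i$ \emph{heavy} if $\widehat p(i)>1/m$. Split each heavy symbol into $\lceil m\widehat p(i)\rceil$ equal parts, and make each part a bucket. Group the remaining symbols greedily into intervals. An interval ends when its empirical mass exceeds $1/m$, or just before a heavy symbol. There are at most $5m$ buckets, each of empirical mass at most $2/m$.

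Call a bucket \emph{overloaded} if its true mass exceeds $4/m$. The parts of a heavy symbol are either all overloaded or all not. So the overloaded buckets form a union of at most $5m$ intervals. If this union is nonempty, its empirical mass is less than half its true mass. Its true mass is therefore below $\eps$, and there are at most $\eps m/4$ overloaded buckets.

\emph{One bucket.}
Take $t=\sqrt m/2\ge1$ in \eqref{eq:bucket}, and put $\theta_j=t\sqrt{\beta_j}$. If bucket $j$ is not overloaded, then $\theta_j\le1$, and
\[
u_j:=\sum_{i\in B_j}\bigl(t^2p(i)\bigr)^q
=\Bigl(\frac{\theta_j}{\sin\theta_j}\Bigr)^{2q}\Bigl(F_q(p^{[j]})-\cos^{2q}\theta_j\Bigr)\in[0,1].
\]
On this range, $\theta^2$, $(\theta/\sin\theta)^{2q}$, and $\cos^{2q}\theta$ are Lipschitz functions of $\sin^2\theta$. Amplitude estimation therefore finds $\theta_j^2$ to within $\rho$ with $O(1/\rho)$ queries to $p^{[j]}$. Combined with \cite{CGLWW26}, it finds $u_j$ to within $\rho$ with $\widetilde O(\rho^{-a})$ queries.

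We need estimates with exponential tails. To obtain one at scale $\rho<1$, compute for each $0\le\ell\le\lceil\log_2(1/\rho)\rceil$ a confidence interval of radius $2^\ell\rho$ with failure probability $e^{-2^\ell}$. This takes $O(2^\ell)$ repetitions at accuracy $2^\ell\rho$. Starting with $[0,1]$, intersect the intervals from coarsest to finest, and stop before the intersection becomes empty. Output any remaining point.

If all intervals at levels $\ell$ and above are correct, the error is at most $2^{\ell+1}\rho$. This event fails with probability at most $2e^{-2^\ell}$. Hence the absolute error $e_j$ satisfies
\begin{equation}\label{eq:mgf}
\mathbb E\exp\bigl(e_j/(C\rho)\bigr)\le2
\end{equation}
for an absolute constant $C$. For $\rho\ge1$, the output $0$ already satisfies \eqref{eq:mgf}. We use $\rho=\eta$ for $u_j$ and $\rho=\eps$ for $\theta_j^2$. Since $a>1$, the total cost for one bucket is $T=\widetilde O(\eta^{-a}+1/\eps)$.

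\emph{All buckets.}
Lemma~\ref{lem:split} runs these procedures independently on all buckets, to error $\delta/4$, with
\[
O(mT)=\widetilde O\bigl(\sqrt m\,\eps^{-a}+m/\eps\bigr)
\]
queries. Consider the buckets that are not overloaded. By \eqref{eq:mgf}, independence, and Markov's inequality, their total error is $O(m\eta)$ for the $u_j$ and $O(m\eps)$ for the $\theta_j^2$, except with probability $\delta/2$.

The interval buckets contribute $t^{-2q}\sum_ju_j$ to $F_q$. The resulting error is $O(m^{1-q}\eta)=O(\eps)$. The probability of a heavy symbol is $t^{-2}\sum_j\theta_j^2$, summed over its parts, so the resulting $\ell_1$ error in these probabilities is $O(\eps)$. Overloaded buckets add $O(\eps)$ to both errors. Indeed, their true mass is below $\eps$, and each of their at most $\eps m/4$ estimates contributes at most $t^{-2}=4/m$.

Finally, clip the estimated heavy probabilities to $[0,1]$, where $x^q$ is $q$-Lipschitz, and add their $q$-th powers to the estimated contribution of the intervals. This estimates $F_q(p)$ to within $O(\eps)$ with probability at least $1-\delta$. Rescaling $\eps$ completes the proof.
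\end{proof}

\end{document}
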